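\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,cite}

\def\GF{\mathsf{GF}}
\def\prob{\mathsf{Prob}}
\def\EE{\mathsf{E}}
\def\FF{\mathbb{F}}
\def\dist{\mathsf{dist}}
\def\fin{\mathsf{in}}
\def\fout{\mathsf{out}}
\def\CC{\mathcal{C}}
\def\Lin{\Lambda_{\mathrm{in}}}
\def\Lout{\Lambda_{\mathrm{out}}}
\def\LPE{\Lambda_{\mathrm{PE}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Packet Evolution Inner Bound Can Miss the Feedback Capacity of 1-to-$K$ Broadcast Packet Erasure Channels by a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper asks how much can be gained over Wang's packet evolution (PE) method on the 1-to-$K$ broadcast packet erasure channel with channel output feedback, when packets are long and erasures may be spatially dependent. PE is known to achieve the capacity for $K\leq 3$ and for symmetric channels. For general channels it gives a linear programming inner bound, which met the outer bound in all of Wang's numerical experiments.

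We obtain: (i) A 1-to-4 channel whose capacity region is strictly larger than the inner bound. (ii) For every fixed $\ell$, channels with $\ell$-wise independent, identically distributed erasures on which a linear code has sum rate $1-o(1)$ as $K\to\infty$, whereas the inner bound has sum rate at most $(\ell^2+o(1))/\ln K$. The limits in (i) and (ii) also hold for every PE scheme, under any scheduling, that runs until each packet is marked as received by its destination. (iii) A matching guarantee for the inner bound on every channel. The worst-case ratio between the capacity region and the inner bound is therefore $(1+o(1))\ln K$.
\end{abstract}

\section{Introduction}

In a broadcast packet erasure channel (PEC) with channel output feedback (COF), the source learns which destinations overheard each packet, and it can use that knowledge to serve several sessions with one transmission. Georgiadis and Tassiulas found the capacity region for two destinations \cite{GT09}. For $K$ destinations, Wang \cite{Wang10,Wang12} introduced the \emph{packet evolution} (PE) schemes. He showed that they achieve the capacity for $K=3$, for symmetric channels, and for spatially independent channels at one-sidedly fair rates. Gatzianas, Georgiadis, and Tassiulas obtained closely related results independently \cite{GGT13}, and XOR-only policies followed in \cite{AGGT12}.

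For an arbitrary channel, Wang derived from PE an inner bound in the form of a linear program. It agreed with the outer bound in all $3\times10^4$ of his experiments, which used spatially independent channels with $K\leq6$. This leaves open whether a better code exists at all. We know of no published channel on which PE falls short of the capacity.

This paper determines the largest possible improvement, for long packets and with spatial dependence allowed. Our contributions are: (i) A 1-to-4 channel on which the inner bound has sum rate at most $7/8$ and a linear code achieves $8/9$. (ii) For each fixed $\ell$, a family of \emph{ball channels} in which any $\ell$ destinations see i.i.d.\ erasures. On these channels a linear code delivers $1-o(1)$ packets per slot, and the inner bound allows at most $(\ell^2+o(1))/\ln K$. (iii) A proof that the inner bound never loses more than a factor $(1+o(1))\ln K$, so that (ii) with $\ell=1$ is extremal, including the leading constant. The main result is (ii). The limits in (i) and (ii) extend from the linear program to all PE schemes, provided that a packet counts as delivered when PE marks it as received by its destination.

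A PE transmission mixes packets that are marked as overheard by one another's destinations, much as a clique cover does in index coding. It is well known that index codes built from low-rank matrices \cite{BBJK11} can be far shorter than clique covers \cite{BKL13}. Three things prevent a direct transfer of that fact to the PEC. The side information is drawn by the channel, with the same law for every session. The coded packets must themselves cross the channel, and in our examples each destination hears only a $K^{-1+o(1)}$ fraction of them. Finally, PE keeps creating new side information as it runs.

Our code starts from the low-rank representations of generalized Kneser graphs due to Haviv \cite{Haviv18} and Golovnev and Haviv \cite{GH20}. We factor such a matrix so that each coded symbol is needed only within one small Hamming ball, which is a set that the channel can reach in one slot. Packets are grouped by a midpoint rule, as in the construction of Alon, Moitra, and Sudakov \cite{AMS12}. Hamming distance has also been used to design coded caching schemes; see, e.g., \cite{WPCWC26}. The limit on PE comes from a potential function that charges each slot to the packets sharing it. The closest precedent for (iii) is the comparison with the cut-set bound for i.i.d.\ erasures by Kannan and Viswanath \cite{KV11}.

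Section~\ref{sec:setting} gives the model, the known bounds, and the 1-to-4 example. Section~\ref{sec:main} states the results. Section~\ref{sec:code} constructs the code for ball channels, Section~\ref{sec:limit} bounds the throughput of PE, and Section~\ref{sec:tight} proves the matching guarantee. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:concl} concludes.

\section{Problem Setting \& Existing Results\label{sec:setting}}

\subsection{The Broadcast PEC With Channel Output Feedback}

We use the model of \cite{Wang10}. Let $[K]=\{1,\dots,K\}$. In each slot the source sends a packet from $\GF(q)$. The destinations $d_k$ with $k$ in a random \emph{reception set} $A\subseteq[K]$ receive it, and the others see an erasure. The reception sets are i.i.d.\ over time and independent of the messages. The source learns $A$ at the end of the slot. We write
\[
p_{\cup S}=\prob(A\cap S\neq\emptyset),\qquad p_k=p_{\cup\{k\}},
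\]
and assume $p_k>0$ for all $k$.

Session $k$ consists of $nR_k$ independent uniform packets for $d_k$, to be conveyed in $n$ slots. The vector $R=(R_1,\dots,R_K)$ is achievable if the error probability can be made arbitrarily small by a suitable choice of large $n$ and $q$. The capacity region $\CC$ is the closure of the set of achievable vectors. A vector with equal coordinates is called \emph{perfectly fair}.

Our codes treat a packet as a vector of $L$ symbols from a prime field $\FF$ and act linearly on each coordinate. As with PE, a destination must know the coding vectors of the packets it receives. These depend only on the past feedback and on random choices of the source. We fix those choices at a value whose error probability is at most the average, and we put the past feedback, at most $nK$ bits, in a header. For fixed $n$ the overhead vanishes as $L\to\infty$, so we ignore it from now on.

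\subsection{Existing Results\label{subsec:existing}}

For a permutation $\pi$ of $[K]$, let $S^\pi_j=\{\pi(1),\dots,\pi(j)\}$.

\begin{theorem}[Proposition 1 in \cite{Wang10}; also \cite{GGT13}]
The region $\CC$ is contained in the set $\Lout$ of all $R\geq0$ such that
\begin{equation}
\sum_{j=1}^K\frac{R_{\pi(j)}}{p_{\cup S^\pi_j}}\leq1\quad\text{for every }\pi.\label{eq:outer}
\end{equation}
\end{theorem}

A PE scheme keeps a coding vector and an \emph{overhearing set} $S(X)$ for each information packet $X$. Initially $S(X)=\emptyset$. In each slot it has a set $T\subseteq[K]$ and a target packet $X_k$ of session $k$ for each $k\in T$, and it transmits a random combination of the coding vectors of the targets. For each target with $A\not\subseteq S(X_k)$, the set $S(X_k)$ then becomes $(T\cap S(X_k))\cup A$, and the coding vector becomes the transmitted one. We will use only the following two properties.
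\begin{itemize}
\item[(P1)] The targets are chosen before $A$ is revealed, and $T\setminus k\subseteq S(X_k)$ for all $k\in T$.
\item[(P2)] The new overhearing set of a target $X_k$ is contained in $S(X_k)\cup A$. The sets of all other packets are unchanged.
\end{itemize}
If some member of $T$ has only a dummy target, we omit it from $T$. Both properties still hold.

A packet $X$ of session $k$ is \emph{marked as received} when $k\in S(X)$. This is the notion of reception in \cite[Sec.~IV-C]{Wang10}. Let $\LPE$ be the closure of the set of rate vectors for which some PE scheme marks all packets as received within $n$ slots, with probability tending to one.

To state the inner bound, fix a strict total order $\prec$ on the subsets of $[K]$ in which smaller sets come first. Write $T_1\prec_kT$ for $T_1\cup\{k\}\prec T\cup\{k\}$, and let $\preceq_k$ also allow equality. The variables are $x_U\geq0$ for $U\subseteq[K]$, and $w_{k;S\to T}\geq0$ for $T\subseteq S\subseteq[K]\setminus k$. Put
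\begin{align*}
\fout_k(S,T)&=w_{k;S\to T}\,\prob(A\not\subseteq S),\\
\fin_k(S_1,T_1;S)&=w_{k;S_1\to T_1}\,\prob(A\not\subseteq S_1,\ T_1\cup A=S).
\end{align*}
Sums of these quantities range over the indices for which the variables exist.

\begin{theorem}[Proposition 3 in \cite{Wang10}; proof in \cite{Wang12}]\label{thm:inner}
A PE scheme achieves $R$ if the variables can be chosen so that
\begin{align}
&\sum_Ux_U<1,\label{eq:lp1}\\
&x_U\geq\sum_Sw_{k;S\to U\setminus k}\quad\text{whenever }k\in U,\label{eq:lp2}
\end{align}
and, for all $k$ and all $S\subseteq[K]\setminus k$,
\begin{equation}
\sum_T\fout_k(S,T)\geq R_k1_{\{S=\emptyset\}}+\sum_{S_1,T_1}\fin_k(S_1,T_1;S),\label{eq:lp3}
\end{equation}
and, for all $k$ and all $T\subsetneq S\subseteq[K]\setminus k$,
\begin{align}
\sum_{T_1\preceq_kT}\fout_k(S,T_1)\leq{}&\sum_{S_1\prec S}\fin_k(S_1,T;S)\nonumber\\
&+\sum_{T_1\prec_kT}\sum_{S_1}\fin_k(S_1,T_1;S).\label{eq:lp4}
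\end{align}
\end{theorem}

This is the program of \cite{Wang10} in shorter notation. Indeed, $\prob(A\not\subseteq S)=p_{\cup([K]\setminus S)}$. The probability in $\fin_k$ vanishes unless $T_1\subseteq S$ and $S\not\subseteq S_1$. In that case it equals $\prob(S\setminus T_1\subseteq A\subseteq S)$, which is the coefficient $f_p$ used there.

Let $\Lin$ be the closure of the set of feasible $R\geq0$. Everything we prove about $\Lin$ holds for every choice of $\prec$. The two theorems give
\begin{equation}
\Lin\subseteq\LPE\subseteq\CC\subseteq\Lout.\label{eq:chain}
\end{equation}
For $K\leq3$, and for channels invariant under all permutations of the destinations, PE achieves all of $\Lout$ \cite{Wang10,Wang12}.

\subsection{The Suboptimality Of Packet Evolution\label{subsec:example}}

Consider the following \emph{ring channel} with $K=4$ and indices taken modulo 4. With probability $1/2$, all four destinations receive the packet. Otherwise $A$ is one of the four pairs $\{j,j+1\}$, each with probability $1/8$.

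Give each session $N$ packets, and send every packet once. The packets of session $k$ that miss $d_k$ are of two types. Write $\alpha_k$ for one received by $\{k+1,k+2\}$, and $\alpha'_k$ for one received by $\{k-1,k-2\}$. With high probability there are $N/8+o(N)$ packets of each type. Padding with zeros if necessary, form the sums
\[
y_j=\alpha_{j-1}+\alpha'_{j+1}.
\]
From $y_j$, destination $d_{j-1}$ can recover $\alpha_{j-1}$, and $d_{j+1}$ can recover $\alpha'_{j+1}$. PE can form these sums too.

The further gain is that $d_j$ already knows both terms of $y_j$. Each destination therefore lacks only $3N/8+o(N)$ of the sums. The source now sends random linear combinations of \emph{all} the sums. Since $p_k=3/4$, every destination can solve for all of them after $N/2+o(N)$ slots. In total, $4N$ packets are delivered in $9N/2+o(N)$ slots, a sum rate of $8/9$. The same saving of one symbol in four appears in multi-access coded caching \cite{RK20}.

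The last step mixes packets that a destination neither wants nor has overheard, which (P1) excludes. We will see that PE cannot exceed $7/8$ on this channel.

\section{The Main Results\label{sec:main}}

\subsection{Separation Results For Ring And Ball Channels}

\begin{proposition}\label{prop:ring}
For the ring channel, $\CC$ contains the perfectly fair vector of sum rate $8/9$. Every $R$ in $\Lin$ or $\LPE$ satisfies $\sum_kR_k\leq7/8$.
\end{proposition}

Thus $K=3$ is the largest number of destinations for which $\LPE=\CC$ on every channel. We next define the channels on which the loss is largest. Identify $\GF(2^m)$ with $\{0,1\}^m$ through a basis over $\GF(2)$, and let $\dist$ denote Hamming distance.

\begin{definition}
Let $K=2^m$, $1\leq\rho\leq m$, and $1\leq\ell\leq K$ be integers. The \emph{ball channel} with parameters $(m,\rho,\ell)$ has one destination for each $k\in\GF(2^m)$. In each slot, a monic polynomial $f$ of degree $\ell$ over $\GF(2^m)$ is drawn uniformly, and the reception set is
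\[
Q_f=\{k:\dist(f(k),0)\leq\rho\}.
\]
\end{definition}

For $\ell=1$, the packet is received in a Hamming ball of radius $\rho$ with a uniformly random center. Put
\[
\beta=\sum_{i=0}^{\rho}\binom mi,\qquad\theta=(\rho+2)\,e^{-\rho^2/(2m)}.
\]
By interpolation, the values of $f$ at any $\ell$ distinct points are independent and uniform, a standard device \cite{Joffe74}. Hence any $\ell$ destinations receive independently, each with probability $\beta/K$.

\begin{proposition}\label{prop:code}
For every ball channel, $\CC$ contains the perfectly fair vector of sum rate
\[
\frac1{1+4\ell^2m\theta}.
\]
It is approached by linear codes over any prime field with more than $m$ elements.
\end{proposition}

\begin{proposition}\label{prop:limit}
For a ball channel, every $R$ in $\Lin$ or $\LPE$ satisfies
\[
\sum_kR_k\leq\frac{\ell^2}{\ln K-\ell\ln(2e\ell\beta^3)},
\]
provided that the denominator is positive.
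\end{proposition}

Take $\rho=\lceil3\sqrt{m\ln m}\,\rceil$. Then $m\theta=O(m^{-2})$, and $\ln\beta\leq\rho\ln(m+1)=O(m^{1/2}\ln^{3/2}m)$. This gives our main separation.

\begin{corollary}\label{cor:sep}
Fix $\ell$, choose $\rho$ as above, and let $m\to\infty$. The perfectly fair sum capacity of the ball channel is $1-O(1/\ln^2K)$. The largest sum rate in $\Lin$ or $\LPE$ is at most $(\ell^2+o(1))/\ln K$.
\end{corollary}

For comparison, consider fully independent erasures with the same marginal $p=\beta/K$. There PE achieves \eqref{eq:outer}. Since $1/(1-(1-p)^j)\leq1+1/(jp)$, its fair sum rate is at least $1/(1+(1+\ln K)/\beta)$, which tends to one. Replacing full independence by $\ell$-wise independence can thus leave the sum capacity near one while the throughput of PE tends to zero.

\subsection{Results For General 1-to-$K$ Broadcast PECs}

\begin{proposition}\label{prop:tight}
For every 1-to-$K$ broadcast PEC with $K\geq3$, we have $\Lout\subseteq\gamma_K\Lin$, where
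\[
\gamma_K=\frac{2+\ln(4K\ln^2K)}{1-1/\ln K}=\ln K+2\ln\ln K+O(1).
\]
\end{proposition}

\begin{corollary}\label{cor:ratio}
Let $\Gamma_K$ be the least $\gamma$ such that $\CC\subseteq\gamma\Lin$ for every 1-to-$K$ broadcast PEC. Then
\[
\ln K-O\!\left((\ln K)^{1/2}(\ln\ln K)^{3/2}\right)\leq\Gamma_K\leq\gamma_K.
\]
In particular, $\Gamma_K=(1+o(1))\ln K$. The same bounds hold with $\LPE$ in place of $\Lin$.
\end{corollary}

\section{A Linear Code For Ball Channels\label{sec:code}}

\subsection{Description Of The Scheme}

We call each of the $K^\ell$ polynomials $f$ a \emph{site}, and say that a slot is \emph{heard at} $f$ when $f$ is drawn. A destination in $Q_f$ receives everything heard at $f$. The feedback reveals only $Q_f$, so the source labels the slot with a site drawn from the conditional law of $f$ given $Q_f$. These labels and the reception sets have the same joint law as the true sites and the reception sets. We may therefore assume that the source observes $f$.

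Write $f=g+c$, where $c$ is the constant term. Then
\[
Q_{g+c}=\{k:\dist(g(k),c)\leq\rho\}.
\]
In words, $g$ places destination $k$ at the point $g(k)$ of the cube, and $c$ is the center of the receiving ball.

The scheme has three steps.
\begin{enumerate}
\item Send each information packet once.
\item Compress the packets into a much shorter list of linear combinations, each addressed to one site.
\item Convey each combination to its site.
\end{enumerate}
Step 3 spends $O(\ell\log K)$ slots per combination. The compression in Step 2 is strong enough to make this cost negligible.

\subsection{Properties Of The Building Blocks}

In the first lemma, $W_{u,c}$ stands for a packet that is wanted at the point $u$ and was received in the ball centered at $c$.

\begin{lemma}\label{lem:compress}
Let $\FF$ be a prime field with more than $m$ elements, and consider an array of symbols $W_{u,c}$, $u,c\in\{0,1\}^m$. There is a fixed list of at most $\theta K^2$ linear combinations of the entries, each with an address in $\{0,1\}^m$, with the following property. Every $W_{u,c}$ lies in the span of
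\begin{itemize}
\item the listed combinations whose address is within distance $\rho$ of $u$, and
\item the entries $W_{u',c'}$ with $\dist(u,c')\leq\rho$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
View points as subsets of $[m]$. Each pair $(u,c)$ can be written uniquely as
\[
u=I\cup E,\qquad c=I\cup(D\setminus E),
\]
where $I\cap D=\emptyset$ and $E\subseteq D$. We treat each $(I,D)$ separately and write $W_E$ for its $2^{|D|}$ entries. It suffices to use at most $\theta2^{|D|}$ combinations for them.

If $|D|\leq\rho$, then $\dist(u,c)\leq\rho$ and nothing is needed. Otherwise let $r=\lfloor(|D|-\rho)/2\rfloor$. If $|E|<r$ or $|E|>r+\rho$, list $W_E$ itself, with address $I\cup E$.

Now fix a size $h\leq|D|$ with $r\leq h\leq r+\rho$. For each $r$-subset $Z$ of $D$, list
\begin{equation}
C_Z=\sum_{E\subseteq D,\,|E|=h}\ \sum_{Y\subseteq Z\setminus E}\frac{(-1)^{|Y|}}{\binom{h-|Y|}{r-|Y|}}\,W_E\label{eq:CZ}
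\end{equation}
with address $I\cup Z$. The denominators divide $m!$, so they are nonzero in $\FF$.

Let $u=I\cup E_0$ with $|E_0|=h$. For $Z\subseteq E_0$, the address $I\cup Z$ is at distance $h-r\leq\rho$ from $u$, so $C_Z$ is available at $u$. A set $Y\subseteq E_0$ with $|Y|\leq r$ lies in exactly $\binom{h-|Y|}{r-|Y|}$ of the $r$-subsets of $E_0$. Therefore
\begin{equation}
\sum_{\substack{Z\subseteq E_0\\|Z|=r}}C_Z=\sum_{|E|=h}W_E\sum_{\substack{Y\subseteq E_0\setminus E\\|Y|\leq r}}(-1)^{|Y|}.\label{eq:decode}
\end{equation}
The inner sum is $1$ if $E=E_0$. It is $0$ if $1\leq|E_0\setminus E|\leq r$, since it then runs over all subsets of a nonempty set. For each remaining $E$, the center $c'=I\cup(D\setminus E)$ satisfies
\[
\dist(u,c')=|D|-2|E_0\setminus E|\leq|D|-2r-2<\rho,
\]
so $W_E$ is available at $u$. Subtracting these terms from \eqref{eq:decode} leaves $W_{E_0}$.

It remains to count. We have $r\leq(|D|-\rho)/2$ and $r+\rho+1>(|D|+\rho)/2$. By Hoeffding's inequality, at most $2^{|D|}e^{-\rho^2/(2m)}$ subsets of $D$ have size at most $r$, and the same bound holds for sizes above $r+\rho$. The number of listed combinations is thus at most
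\[
(\rho+1)\binom{|D|}r+\sum_{i<r}\binom{|D|}i+\sum_{i>r+\rho}\binom{|D|}i\leq\theta\,2^{|D|}.
\]
\end{IEEEproof}

Step 3 treats the sites as the destinations of a symmetric channel, whose capacity is known from \cite{Wang10}. We give a simple scheme with a weaker constant that works over any field. It uses symbols wanted by growing groups of receivers, in the spirit of \cite{Wang10,MAT12}.

\begin{lemma}\label{lem:deliver}
Suppose that each slot is heard at exactly one of $N=2^M\geq2$ sites, chosen uniformly, and that $b$ symbols are addressed to each site. There is a linear scheme using $4MNb$ slots after which, with probability tending to one as $b\to\infty$, the symbols of every site lie in the span of the packets heard there.
\end{lemma}

\begin{IEEEproof}
A \emph{job} $(y,U)$ is a symbol $y$ that all sites in $U$ must learn. We proceed in stages $j=1,2,4,\dots,N/2$. At the start of stage $j$, all jobs have $|U|=j$, and each $j$-set has
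\[
(1+o(1))\,\frac{Nb}{j\binom Nj}
\]
jobs. This holds for $j=1$. All estimates below hold in probability, by the law of large numbers with $N$ fixed.

Let $j\leq N/4$. For each job $(y,U)$, repeat $y$ until it has been heard at $j$ distinct sites outside $U$, and call this set $U'$. Each slot reaches a new outside site with probability at least $1/2$. So the mean time per job is at most $2j$, and the stage takes at most $(2+o(1))Nb$ slots.

The sets $U'$ are independent across jobs, and each is uniform among the $j$-sets disjoint from its $U$. We can therefore pair all but $o(b)$ jobs so that a job $(y,U)$ overheard by $U'$ is paired with a job $(y',U')$ overheard by $U$. Replace the pair by the job $(y+y',U\cup U')$. A site in $U$ that learns $y+y'$ subtracts $y'$ to get $y$, and likewise for $U'$. This halves the number of jobs and spreads them evenly over the $2j$-sets, as required. Each unpaired job is repeated until all its sites have heard it, which takes $o(b)$ slots in total.

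At stage $j=N/2$, there are $(2+o(1))b$ jobs. Repeat each until all its sites have heard it. The mean time per job is $N\sum_{i=1}^{N/2}1/i\leq NM$. The total over all stages is at most $(2(M-1)+2M+o(1))Nb<4MNb$.
\end{IEEEproof}

\subsection{Analysis Of The Scheme}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:code}]
Give each session the rate $R_0>0$, and fix $\epsilon>0$. Let $b$ be the least multiple of $K$ that is at least $(1+\epsilon)nR_0/K^\ell$. Step 1 takes $KnR_0$ slots. With probability tending to one, at most $b$ packets of each session are heard at each site. Pad each of these groups to size $b$ with zeros.

Fix $g$. As a polynomial of degree $\ell$, it takes each value at most $\ell$ times. So the destinations can be split into $\ell$ classes on each of which $g$ is injective. For each class and each $i\in[b]$, form an array as follows. If the class contains a $k$ with $g(k)=u$, let $W_{u,c}$ be the $i$-th packet of session $k$ heard at $g+c$. Otherwise let $W_{u,c}=0$. Every information packet occurs in one such array.

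Apply Lemma~\ref{lem:compress} to each array, and send a combination with address $z$ to the site $g+z$. Consider a destination $k$ with $g(k)=u$. It belongs to $Q_{g+z}$ for every $z$ within distance $\rho$ of $u$. It therefore obtains the first kind of symbols in Lemma~\ref{lem:compress} from Step 3 and the second kind from Step 1. Hence it decodes all its packets.

To balance the load, note that the lemma remains valid if all indices and addresses are translated by one vector $v$. As $i$ runs through $[b]$, use each $v\in\{0,1\}^m$ exactly $b/K$ times. Each site then has at most $\ell(b/K)\theta K^2=\ell b\theta K$ combinations addressed to it.

Apply Lemma~\ref{lem:deliver} with $N=K^\ell$ and $M=\ell m$. Step 3 takes at most
\[
4\ell mK^\ell\lceil\ell b\theta K\rceil=4\ell^2m\theta\,(1+\epsilon+o(1))\,KnR_0
\]
slots. If $KR_0<1/(1+4\ell^2m\theta)$, the total time is below $n$ for small $\epsilon$ and large $n$.
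\end{IEEEproof}

\section{The Limits Of Packet Evolution\label{sec:limit}}

\subsection{Sharing The Cost Of A Slot}

The idea is that a packet which has been a target $i$ times can typically share a slot with only $O(i)$ packets in a similar condition. It then pays about $1/i$ for its next slot. If it must be sent polynomially many times, these payments add up to a logarithm. The following definition makes the accounting precise.

\begin{definition}
A \emph{price system} is a family of functions $\phi_k:2^{[K]}\to[0,1]$, $k\in[K]$, such that $\phi_k$ is nonincreasing under inclusion, $\phi_k(S)=0$ whenever $k\in S$, and
\begin{equation}
\sum_{k\in T}\phi_k(T\setminus k)\leq1\quad\text{for all }T\subseteq[K].\label{eq:budget}
\end{equation}
\end{definition}

Let $A_1,A_2,\dots$ be independent reception sets. Put $H_i=A_1\cup\dots\cup A_i$, with $H_0=\emptyset$, and define
\[
\Phi_k(S)=\sum_{i\geq0}\EE\,\phi_k(S\cup H_i).
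\]
The $i$-th term is at most $(1-p_k)^i$, so the sum is finite.

\begin{lemma}\label{lem:price}
For any channel and any price system, every $R$ in $\Lin$ or $\LPE$ satisfies $\sum_kR_k\Phi_k(\emptyset)\leq1$.
\end{lemma}

\begin{IEEEproof}
The function $\Phi_k$ is nonincreasing, vanishes on sets containing $k$, and satisfies $\Phi_k(S)=\phi_k(S)+\EE\,\Phi_k(S\cup A)$. Consequently, for any $T'\subseteq S$ and any random set $S'\subseteq S\cup A$,
\begin{equation}
\Phi_k(S)-\EE\,\Phi_k(S')\leq\phi_k(S)\leq\phi_k(T').\label{eq:drift}
\end{equation}

Consider a PE scheme. Let $\Psi$ be the sum of $\Phi_k(S(X))$ over all sessions $k$ and all packets $X$ of session $k$. Its initial value is $\Psi_0=n\sum_kR_k\Phi_k(\emptyset)$, and it never exceeds $\Psi_0$. By (P1), (P2), and \eqref{eq:drift}, its expected decrease in a slot, given the past, is at most $\sum_{k\in T}\phi_k(T\setminus k)\leq1$. When all packets are marked as received, $\Psi=0$. If this happens by slot $n$ with probability at least $1-\epsilon$, then $\Psi_0-n\leq\epsilon\Psi_0$. Letting $\epsilon\to0$ proves the claim for $\LPE$.

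For $\Lin$ we give a direct argument that does not use \eqref{eq:chain}. Multiply \eqref{eq:lp3} by $\Phi_k(S)$ and sum over $S\subseteq[K]\setminus k$. Since $\Phi_k$ vanishes on the remaining sets,
\[
R_k\Phi_k(\emptyset)\leq\sum_{S,T}w_{k;S\to T}\,\EE\!\left[1_{\{A\not\subseteq S\}}\big(\Phi_k(S)-\Phi_k(T\cup A)\big)\right].
\]
Apply \eqref{eq:drift} with $S'=S$ if $A\subseteq S$, and $S'=T\cup A$ otherwise. It shows that the expectation is at most $\phi_k(T)$. By \eqref{eq:lp2},
\[
R_k\Phi_k(\emptyset)\leq\sum_{U\ni k}x_U\,\phi_k(U\setminus k).
\]
Summing over $k$ and using \eqref{eq:budget} and \eqref{eq:lp1} completes the proof.
\end{IEEEproof}

\subsection{Prices For Ring And Ball Channels}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:ring}]
The code was given in Section~\ref{subsec:example}. Call the pairs $\{j,j+1\}$ edges. Let $\phi_k(\emptyset)=1$. Let $\phi_k(S)=1/2$ if $S$ is nonempty, omits $k$, and is contained in an edge. In all other cases let $\phi_k(S)=0$.

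These functions are nonincreasing. The sum in \eqref{eq:budget} is $1$ when $|T|$ is 1, 2, or 3, because a 3-set contains exactly two edges. It is $0$ when $|T|=4$. Two edges omit $k$, and for $i\geq1$ the set $H_i$ equals a given edge with probability $8^{-i}$. Hence $\Phi_k(\emptyset)=1+\sum_{i\geq1}8^{-i}=8/7$, and Lemma~\ref{lem:price} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:limit}]
Let $\tau(S)$ be the least number of sets $Q_f$ whose union contains $S$, with $\tau(\emptyset)=0$. Call $S$ \emph{$k$-sparse} if $k\notin S$ and $|S\cap Q_f|<\ell$ for every site $f$ with $k\in Q_f$. Define
\[
\phi_k(S)=\begin{cases}1/(1+\ell\,\tau(S))&\text{if $S$ is $k$-sparse},\\0&\text{otherwise}.\end{cases}
\]
Subsets of $k$-sparse sets are $k$-sparse, and $\tau$ is nondecreasing. So $\phi_k$ is nonincreasing.

To check \eqref{eq:budget}, let $F$ be the set of $k\in T$ for which $T\setminus k$ is $k$-sparse. If $Q_f$ contains some $k\in F$, it contains fewer than $\ell$ other members of $T$. Thus $|Q_f\cap F|\leq\ell$ for every $f$. For $k\in F$, the set $F\setminus k$ is covered by $\tau(T\setminus k)$ of the sets $Q_f$, so $|F|\leq1+\ell\,\tau(T\setminus k)$. This gives $\phi_k(T\setminus k)\leq1/|F|$, and \eqref{eq:budget} follows.

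Next we bound the probability that $H_i$ is not $k$-sparse, for $i\geq1$. First, $\prob(k\in H_i)\leq i\beta/K$. There are $\beta K^{\ell-1}$ sites $f$ with $k\in Q_f$. Each has $|Q_f|\leq\ell\beta$, so $Q_f$ has at most $(\ell\beta)^\ell$ subsets of size $\ell$. Any $\ell$ destinations receive independently, so a fixed $\ell$-set lies in $H_i$ with probability at most $(i\beta/K)^\ell$. By the union bound,
\begin{align*}
\prob(H_i\text{ is not $k$-sparse})&\leq\frac{i\beta}K+\frac{\ell^\ell\beta^{2\ell+1}i^\ell}K\\
&\leq\left(\frac iJ\right)^{\ell},\quad\text{where }J=\frac{K^{1/\ell}}{2\ell\beta^3}.
\end{align*}
The set $H_0$ is $k$-sparse, and $\tau(H_i)\leq i$ always. Therefore
\[
\Phi_k(\emptyset)\geq\sum_{0\leq i\leq J}\frac{1-i/J}{\ell\,(i+1)}\geq\frac{\ln J-1}\ell .
\]
The right-hand side equals $(\ln K-\ell\ln(2e\ell\beta^3))/\ell^2$, and Lemma~\ref{lem:price} completes the proof.
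\end{IEEEproof}

\section{Tightness Of The Logarithmic Factor\label{sec:tight}}

We first build feasible points of the linear program with a large sum rate. A convexity argument then covers the whole region.

\begin{lemma}\label{lem:sum}
Let $K\geq3$. For every channel and every nonempty $B\subseteq[K]$, the region $\Lin$ contains a vector supported on $B$ whose sum rate is at least $p_{\cup B}/\gamma_K$.
\end{lemma}

\begin{IEEEproof}
Number the destinations so that those in $B$ come first. Let $P=p_{\cup B}$ and $\lambda_k=\prob(A\neq\emptyset,\ \min A=k)$. Then $\sum_{k\in B}\lambda_k=P$. Define
\[
B'=\{k\in B:\lambda_k\geq P/(K\ln K)\}.
\]
Set $R_k=\lambda_k$ for $k\in B'$, and $R_k=0$ otherwise. The sum rate is at least $(1-1/\ln K)P$. We will satisfy \eqref{eq:lp2}--\eqref{eq:lp4} with
\begin{equation}
\sum_Ux_U\leq2+\ln(4K\ln^2K).\label{eq:goal}
\end{equation}
These constraints are homogeneous, so the lemma then follows by scaling.

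\emph{The variables $w$.} Starting from $V_0=S_0=\emptyset$, define
\begin{align*}
V_i&=\begin{cases}V_{i-1}&\text{if }A_i\subseteq V_{i-1},\\V_{i-1}\cup\{\min(A_i\setminus V_{i-1})\}&\text{otherwise},\end{cases}\\
S_i&=\begin{cases}S_{i-1}&\text{if }A_i\subseteq S_{i-1},\\V_{i-1}\cup A_i&\text{otherwise}.\end{cases}
\end{align*}
By induction, $V_i\subseteq S_i\subseteq H_i$. Let
\[
w_{k;S\to T}=R_k\sum_{i\geq0}\prob(k\notin H_i,\ S_i=S,\ V_i=T).
\]

Fix $k$, and run the process up to and including the first step with $k\in A_i$. That step occurs almost surely. For $S\subseteq[K]\setminus k$, say that step $i$ \emph{leaves} $S$ if $S_{i-1}=S\neq S_i$, and \emph{enters} $S$ if $S_{i-1}\neq S=S_i$. Note that $S_i\neq S_{i-1}$ exactly when $A_i\not\subseteq S_{i-1}$. So $\fout_k(S,T)$ is $R_k$ times the expected number of steps that leave $S$ with $V_{i-1}=T$. Likewise, $\fin_k(S',T';S)$ is $R_k$ times the expected number of steps that enter $S$ with $(S_{i-1},V_{i-1})=(S',T')$.

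Every stay in $S$ ends with a step that leaves it. Every stay, except the initial one in $\emptyset$, begins with a step that enters it. Hence \eqref{eq:lp3} holds with equality.

For \eqref{eq:lp4}, we have $S\neq\emptyset$. Take a step $i$ that leaves $S$ with $V_{i-1}\preceq_kT$, and let $i'<i$ be the step that began this stay. Since $A_{i'}\not\subseteq S_{i'-1}$ and $V_{i'-1}\subseteq S_{i'-1}$, we have $V_{i'-1}\subsetneq V_{i'}\subseteq V_{i-1}$. Smaller sets come first in $\prec$, so $V_{i'-1}\prec_kT$. Thus step $i'$ is counted in the last sum of \eqref{eq:lp4}. The map $i\mapsto i'$ is injective, which proves \eqref{eq:lp4}.

\emph{The variables $x$.} Let $\mathcal E_i$ be the event that some member of $B'$ is the minimum of exactly one of $A_1,\dots,A_i$. We claim that, for $k\in U\cap B'$,
\begin{align}
&i\,\lambda_k\,\prob(k\notin H_{i-1},\ V_{i-1}=U\setminus k)\nonumber\\
&\hspace{3cm}\leq\prob(V_i=U,\ \mathcal E_i).\label{eq:insert}
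\end{align}
Take a sequence of $i-1$ sets in the event on the left. Insert, at any of the $i$ possible positions, a set whose minimum is $k$. The inserted step adds $k$ to $V$. No other set contains $k$, so every other step adds the same element as before, if any. The new sequence therefore has $V_i=U$ and lies in $\mathcal E_i$. The inserted set is the only one containing $k$, so no sequence arises twice. Summing the probabilities gives \eqref{eq:insert}.

By \eqref{eq:insert}, constraint \eqref{eq:lp2} holds with
\[
x_U=\sum_{i\geq1}\frac1i\,\prob(V_i=U,\ \mathcal E_i).
\]
Then $\sum_Ux_U=\sum_{i\geq1}\prob(\mathcal E_i)/i$, and
\[
\frac{\prob(\mathcal E_i)}i\leq\min\Big\{\frac1i,\ \sum_{k\in B'}\lambda_k(1-\lambda_k)^{i-1}\Big\}.
\]
Let $i_0=\lfloor1/P\rfloor$ and $i_1=\lceil K\ln^2K/P\rceil$. The terms with $i\leq i_0$ sum to at most $i_0P\leq1$. Those with $i_0<i\leq i_1$ sum to at most $\ln(i_1/i_0)\leq\ln(4K\ln^2K)$. The rest sum to at most $\sum_{k\in B'}(1-\lambda_k)^{i_1}\leq Ke^{-\ln K}=1$. This proves \eqref{eq:goal}.
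\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:tight}]
The region $\Lin$ is compact and convex, and it is closed under decreasing coordinates within the nonnegative orthant. It therefore suffices to compare weighted sum rates for weights $\mu_k\geq0$. Choose $\pi$ with $\mu_{\pi(1)}\geq\dots\geq\mu_{\pi(K)}$. For $R\in\Lout$, inequality \eqref{eq:outer} gives
\[
\sum_k\mu_kR_k\leq\max_j\ \mu_{\pi(j)}\,p_{\cup S^\pi_j}.
\]
Take a maximizing $j$, and apply Lemma~\ref{lem:sum} with $B=S^\pi_j$. All weights on $B$ are at least $\mu_{\pi(j)}$. The resulting point of $\Lin$ thus has weighted sum rate at least $\mu_{\pi(j)}\,p_{\cup S^\pi_j}/\gamma_K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:ratio}]
The upper bounds follow from Proposition~\ref{prop:tight} and \eqref{eq:chain}. For $K=2^m$, the lower bounds follow from Propositions~\ref{prop:code} and~\ref{prop:limit} with $\ell=1$ and $\rho=\lceil3\sqrt{m\ln m}\,\rceil$.

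For other $K$, take $m=\lfloor\log_2K\rfloor$ and add $K-2^m$ destinations that always receive. Give them rate zero and price zero, and let the original prices ignore them. This is again a price system, with the same $\Phi_k(\emptyset)$ for the original destinations. The code is also unaffected. Since $m\ln2\geq\ln K-\ln2$, the same lower bound holds.
\end{IEEEproof}

\section{Numerical Evaluation\label{sec:num}}

Table~\ref{tab:num} evaluates Propositions~\ref{prop:code}--\ref{prop:tight} for $\ell=1$. It uses the bound $\ln\beta\leq m\,h_{\mathrm b}(\rho/m)$, where $h_{\mathrm b}$ is the binary entropy in nats. The column ``Code'' is a lower bound on the sum rate of our scheme, and ``PE'' is an upper bound on the sum rate in $\Lin$ or $\LPE$. The column ``Ratio'' is a lower bound on their quotient, which can never exceed $\gamma_K$.

\begin{table}[h]
\centering
\caption{Bounds for ball channels with $K=2^m$ and $\ell=1$}\label{tab:num}
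\begin{tabular}{|c|c|c|c|c|c|}
\hline
$m$&$\rho$&Code&PE&Ratio&$\lceil\gamma_K\rceil$\\
\hline
$10^4$&600&0.73&$1/120$&87&6954\\
$10^5$&2300&0.99&$1/36400$&36000&69342\\
$10^6$&7700&0.99&$1/557000$&551000&693179\\
\hline
\end{tabular}
\end{table}

The convergence is slow, and these values of $K$ are far beyond any practical system. The ball channels identify the worst case, while the ring channel shows that a strict loss begins at $K=4$. Both are spatially dependent, so neither conflicts with the experiments in \cite{Wang10}.

\section{Conclusion\label{sec:concl}}

We have shown that the PE inner bound for 1-to-$K$ broadcast PECs with COF can be improved by a factor of $(1+o(1))\ln K$ on suitable spatially dependent channels, and by no more on any channel. A linear code attains this improvement, and a logarithmic gap persists under $\ell$-wise independent erasures for every fixed $\ell$. No choice of target packets closes the gap as long as delivery is tracked by the overhearing sets. Our bound on $\LPE$ does not cover a decoder that finishes while some of its packets are still unmarked; the results on $\Lin$ need no such qualification. We leave open whether PE achieves the capacity of every spatially independent channel.

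\end{document}
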